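# An Inertial Normal Map-Based Proximal Stochastic Gradient Method: Near-Optimal Complexity for Polynomially Bounded Definable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a composite objective $\psi=f+\varphi$ with $L$-smooth nonconvex $f$, convex $\varphi$, initial gap $\Delta$, and stochastic gradients of variance at most $\sigma^2$. Reaching an $\varepsilon$-stationary point takes order $\varepsilon^{-4}$ samples in the worst case. We show that the exponent drops to $2$, its value for convex problems, when $f$ and $\varphi$ are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For all small $\varepsilon$ and with high probability, an inertial variant of the normal map-based method of Qiu, Jiang, and Milzarek returns $x$ with $\mathrm{dist}(0,\partial\psi(x))\le\varepsilon$ after $\tilde O((\sigma^2+L\Delta)\varepsilon^{-2})$ samples. No restriction on the Kurdyka–Łojasiewicz exponent and no smoothness of the samples is needed. The polylogarithmic factor depends non-explicitly on the definable family containing the problem, and hence on the dimension. The exponent $2$ is optimal, and fixing the dimension alone does not yield it. An anytime version attains the same exponent almost surely. Its outputs converge if they have an accumulation point, and they then identify the active manifold under partial smoothness and strict complementarity. The main tool is a Sard-type theorem for points that admit no large Lipschitz descent field.

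## 1. Introduction

This work studies how many stochastic gradients are needed to find a stationary point of the composite problem

$$\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\varphi(x). \tag{1.1}$$

Our standing conditions are the following.

- **(H.1)** The function $\varphi:\mathbb R^d\to(-\infty,\infty]$ is convex, lower semicontinuous, and proper. The function $f$ is $C^1$ on an open set containing $\mathrm{dom}\,\varphi$, and $\nabla f$ is $L$-Lipschitz on $\mathrm{dom}\,\varphi$.
- **(H.2)** We have $\bar\psi:=\inf\psi>-\infty$. We are given $x_0$, $v_0\in\partial\varphi(x_0)$, and $\Delta>0$ with $\psi(x_0)-\bar\psi+\frac1{2L}\|\nabla f(x_0)+v_0\|^2\le\Delta$.
- **(S.1)** An oracle call at $x\in\mathrm{dom}\,\varphi$ draws a fresh independent $\xi$ and returns $g(x,\xi)$, where $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

In this setting the proximal stochastic gradient method has complexity $O(\varepsilon^{-4})$ [6]. Qiu, Jiang, and Milzarek [22] obtained the same order for the stronger criterion $\mathrm{dist}(0,\partial\psi(x))\le\varepsilon$. Their method, Norm-SGD, is the iteration $z^{k+1}=z^k-\alpha_k\hat F(z^k)$, where

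$$F(z):=\nabla f(x)+\frac{z-x}{\lambda},\qquad \hat F(z):=g(x,\xi)+\frac{z-x}{\lambda},\qquad x=\mathrm{prox}_{\lambda\varphi}(z),$$

are Robinson's normal map [23] and its unbiased estimate. The order $\varepsilon^{-4}$ cannot be improved in general [1], whereas smooth convex problems need only $\tilde O(\varepsilon^{-2})$ samples [12].

The hard instances in [1] become more and more complicated as $\varepsilon\to0$. An objective from an application is fixed, and it is usually definable. In [22], definability gives convergence of the iterates and manifold identification, but it does not enter the complexity bound. We ask what the complexity is when definability is taken into account.

Throughout, *definable* refers to a fixed polynomially bounded o-minimal expansion of the real field [8]. Semialgebraic and globally subanalytic sets are the main examples. A *definable family* consists of the fibers of one definable set over a finite-dimensional parameter space.

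- **(H.3)** The pair $(f|_U,\varphi)$ belongs to a definable family $\mathfrak F$, where $U$ is an open set containing $\{\psi\le\bar\psi+2\Delta\}$.

For example, $\mathfrak F$ may contain all instances of a semialgebraic model of a given size, with arbitrary data. Condition (H.3) also holds when $f$ is real analytic on $\mathbb R^d$, $\varphi$ is semialgebraic, and $\psi$ is coercive. It covers both test problems of [22].

Our method adds a clipped momentum term to Norm-SGD. Choose $G>0$ with $G^2\ge32\sigma^2+L\Delta$, an accuracy $\varepsilon\in(0,G]$, and an integer $\ell\ge2$. Set

$$m:=\Big\lceil\Big(\frac{800\,\ell G}{\varepsilon}\Big)^2\Big\rceil,\quad \kappa:=\frac1{\sqrt m},\quad \lambda:=\frac\kappa L,\quad R:=\frac{\ell\Delta}{\varepsilon},\quad s_j:=\frac{2^{-j}\varepsilon}{16}. \tag{1.2}$$

Let $\Pi_D$ be the projection onto the centered ball of radius $D$. All $\theta_k,\theta_k'$ below are independent and uniform on $[0,1]$.

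> **An inertial normal map-based method (iNorm-SGD)**
>
> Set $z_0=x_0+\lambda v_0$. **For** rounds $t=0,1,\dots$ **do:**
>
> 1. *Stopping test.* Form $4\ell$ averages of $m$ samples $\hat F(z_t)$. If the median of their norms is at most $3\varepsilon$, return $\mathrm{prox}_{\lambda\varphi}(z_t)$.
> 2. *Scales.* Draw $r$ uniformly from $\{2^{-i}R:0\le i<2\ell\}$. Independently, draw $j_t\in\{0,\dots,\lfloor\log_2\ell\rfloor\}$ with $\mathbb P(j_t\ge j)=\ell^{-3j}$ on this range. Set $s=s_{j_t}$, $D=r/(2m)$, and $\alpha=\kappa D/G$.
> 3. *Inertial run.* Set $z^0=z_t$ and $u^0=0$. For $k=0,\dots,m-1$, compute
> $$w^k=z^k+\theta_ku^k,\quad p^k=u^k-\alpha\hat F(w^k),\quad z^{k+1}=z^k+p^k,\quad u^{k+1}=\Pi_D(p^k).$$
> If $\alpha\|\hat F(w^k)\|>D$ for some $k$, abort the round and set $z_{t+1}=z_t$.
> 4. *Acceptance test.* Using fresh samples $\hat h^k=\hat F(z^k+\theta'_kp^k)$, form $4\ell$ independent copies of
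> $$Y=\sum\nolimits_{k<m}\big[\langle\hat h^k,p^k\rangle+\kappa\|\hat h^k\|\|p^k\|\big].$$
> Set $z_{t+1}=z^m$ if their median is at most $-sr$, and $z_{t+1}=z_t$ otherwise.

Each sample costs one proximal step and $O(d)$ further operations. The sums in Step 4 can be accumulated during Step 3. Our results are as follows.

- *(Complexity)* Under (H.1)–(H.3) and (S.1), and for small $\varepsilon$, iNorm-SGD finds an $\varepsilon$-stationary point with $\tilde O((\sigma^2+L\Delta)\varepsilon^{-2})$ samples, with high probability (Theorem 3.6). The hidden constants and the power of the logarithm depend only on $\mathfrak F$. They are not explicit.
- *(Sharpness)* The term $\sigma^2\varepsilon^{-2}$ is necessary already for quadratics. Without (H.3), at least order $\varepsilon^{-3k/(k+3)}$ samples are necessary in dimension $2k+1$ (Proposition 3.8).
- *(Iterate convergence and identification)* For definable $f$ and $\varphi$, an anytime version has the almost sure stationarity rate $\tilde O(n^{-1/2})$ after $n$ samples. Its outputs converge if they have an accumulation point. They identify the active manifold if partial smoothness and strict complementarity hold at the limit (Theorem 4.1).

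### 1.1. Designing iNorm-SGD

One gradient of accuracy $\varepsilon$ already costs $\varepsilon^{-2}$ samples, so we can afford only polylogarithmically many of them. In a narrow curved valley, however, a fixed direction is useful only over a short distance.

The velocity update in Step 3 is online gradient descent. It therefore competes with every slowly varying sequence of directions [25], including the values of a Lipschitz vector field along the trajectory. One round can thus follow a curved valley at about the price of one accurate gradient. We prove that definable functions have enough Lipschitz descent fields for polylogarithmically many rounds to suffice.

This argument needs unbiased samples of a field that is defined on all of $\mathbb R^d$ and is nearly a gradient. The normal map with small $\lambda$ has these properties, and it queries $f$ only on $\mathrm{dom}\,\varphi$. The random point $w^k$ and the clipped velocity come from the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [5].

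### 1.2. Stationarity measures

We call $x$ *$\varepsilon$-stationary* if $\mathrm{dist}(0,\partial\psi(x))\le\varepsilon$, where $\partial\psi=\nabla f+\partial\varphi$. Since $F(z)\in\partial\psi(\mathrm{prox}_{\lambda\varphi}(z))$, it suffices to make $\|F(z)\|$ small.

For a locally Lipschitz function $H$, we write $\partial H$ for the Clarke subdifferential. A point $z$ is *$(\delta,\varepsilon)$-stationary* for $H$, in the sense of Goldstein, if $\mathrm{conv}\bigcup_{\|y-z\|\le\delta}\partial H(y)$ contains a vector of norm at most $\varepsilon$.

### 1.3. Further background

Faster rates are known under a global Kurdyka–Łojasiewicz (KL) inequality with exponent $\theta\in[\frac12,1)$. With suitable step sizes, SGD then has function value error $O(n^{-1/(4\theta-1)})$. The rate $O(n^{-1/(2\theta)})$ is obtained in [10] by variance reduction under mean-squared smoothness of the samples. Theorem 4.1 gives the latter exponent locally under (S.1) alone, without knowledge of $\theta$.

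For exact gradients, Josz [14] derived improved rates on definable functions from length bounds. Lai and Song [16] and Chzhen and Schechtman [4] used Lipschitz stratifications to analyze the deterministic subgradient method. The exponent of the rate in [4] deteriorates with the number of dimensions present in the stratification. We use these stratifications to construct comparators for an online learner, and the geometry affects only constants and logarithms.

For general Lipschitz functions, the optimal dimension-free stochastic complexity of $(\delta,\varepsilon)$-stationarity is $\delta^{-1}\varepsilon^{-3}$ [5]. See [3, 18] for constrained and composite versions.

## 2. Preliminaries and basic properties

This section analyzes a single round and does not use definability.

### 2.1. Merit function

We use the merit function of [20, 22] with a different weight:

$$H(z):=\psi(\mathrm{prox}_{\lambda\varphi}(z))+\tfrac\lambda2\|F(z)\|^2 .$$

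With $\bar H:=\bar\psi$, we have $H\ge\bar H$. Condition (H.2) gives $H(z_0)\le\bar H+\Delta$, and the initial point enters the analysis only through this inequality. The following properties are all that Steps 2–4 require.

- **(A.1)** $H$ is locally Lipschitz, $F$ is Borel, and $\mathrm{dist}(F(z),\partial H(z))\le\kappa\|F(z)\|$. For all $z,p$ and almost all $\theta$,
$$\big|\tfrac{d}{d\theta}H(z+\theta p)-\langle F(z+\theta p),p\rangle\big|\le\kappa\|F(z+\theta p)\|\|p\|.$$
- **(A.2)** $\|F(z)-F(z')\|\le G$ whenever $\|z-z'\|\le R/m$.
- **(A.3)** $\|F(z)\|\le G/(4\kappa)$ whenever $H(z)\le\bar H+2\Delta$.
- **(A.4)** $\mathbb E\hat F(z)=F(z)$ and $\mathbb E\|\hat F(z)-F(z)\|^2\le G^2/32$.

**Lemma 2.1.** *Let (H.1) and (S.1) hold with $\bar\psi>-\infty$. Then (A.1)–(A.4) hold. Moreover, $F$ is $(2/\lambda)$-Lipschitz, and $\|\zeta-F(z)\|\le\kappa\|F(z)\|$ for every $\zeta\in\partial H(z)$.*

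*Proof.* Both $\mathrm{prox}_{\lambda\varphi}$ and $I-\mathrm{prox}_{\lambda\varphi}$ are nonexpansive. Hence $F$ has Lipschitz constant $L+1/\lambda\le2/\lambda$.

Put $x=\mathrm{prox}_{\lambda\varphi}(z)$, $v=(z-x)/\lambda$, and $b=\nabla f(x)$. The Moreau envelope $\mathrm{env}(z)=\varphi(x)+\frac\lambda2\|v\|^2$ has gradient $v$, and

$$H(z)=f(x)+\mathrm{env}(z)+\lambda\langle b,v\rangle+\tfrac\lambda2\|b\|^2 .$$

Along a line with velocity $p$, the functions $x,v,b$ are Lipschitz, $\dot x+\lambda\dot v=p$, and $\|\dot b\|\le L\|p\|$. Thus $H$ is locally absolutely continuous along the line, and almost everywhere

$$\dot H=\langle b,\dot x+\lambda\dot v\rangle+\langle v,p\rangle+\lambda\langle\dot b,b+v\rangle=\langle F,p\rangle+\lambda\langle\dot b,F\rangle .$$

This gives the displayed estimate in (A.1). Since $F$ is continuous, integration shows that $H$ is locally Lipschitz, with Clarke directional derivative at most $\langle F(z),p\rangle+\kappa\|F(z)\|\|p\|$. The bound on $\zeta$ follows.

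Condition (A.2) holds because $2R/(\lambda m)=2LR\kappa\le L\Delta/(400G)\le G$. If $H(z)\le\bar H+2\Delta$, then $\|F(z)\|^2\le4\Delta/\lambda\le4G^2/\kappa$. This gives (A.3), as $\kappa\le1/800$. Finally, (A.4) follows from (S.1). ∎

### 2.2. Descent fields and approximate descent

**Definition 2.2 (Descent field).** For $r,E>0$, let

$$\Omega(z,r,E):=\{y:\|y-z\|<r,\ |H(y)-H(z)|<E\}.$$

An *$(r,E)$-descent field at $z$* is a $(1/r)$-Lipschitz map $v:\Omega(z,r,E)\to\mathbb R^d$ such that, for all $y\in\Omega(z,r,E)$,

$$\|v(y)\|\le1\quad\text{and}\quad\langle v(y),\zeta\rangle\ge E/r\quad\text{for all }\zeta\in\partial H(y). \tag{2.1}$$

We call round $t$ *sound* if $H(z_{t+1})\le H(z_t)-\frac s2\|z_{t+1}-z_t\|$.

**Proposition 2.3 (Approximate descent).** *Let (A.1)–(A.4) hold, and condition on $z_t$, $r$, and $s$.*

*(a) The round is sound with probability at least $1-e^{-\ell}$.*

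*(b) Suppose that $H(z_t)\le\bar H+\Delta$ and that there is an $(r,E)$-descent field at $z_t$ with $E\ge16sr$. Then $H(z_{t+1})\le H(z_t)-E/4$ with probability at least $1/2$.*

*Proof.* Put $\tau:=D^2/\alpha$. Since $s\ge\varepsilon/(16\ell)$ and $r\le R$, the choices (1.2) give

$$\tau=\sqrt m\,GD=m\alpha G^2=\tfrac12\kappa Gr\le\min\{sr/100,\ \Delta/1600\},\qquad \kappa D=\alpha G .$$

Write $F_k:=F(w^k)$, $\hat F_k:=\hat F(w^k)$, $e^k:=\hat F_k-F_k$, and $\mathcal D:=H(z^0)-H(z^m)$. If step $k$ does not abort, the triangle with vertices $z^k$, $z^k+u^k$, $z^{k+1}$ lies within distance $2D$ of $w^k$. By (A.2), $\|F-F_k\|\le G$ on this triangle.

**Step 1:** *The acceptance test.* Condition on a run that has not aborted, and let $\mu$ be the mean of $Y$. By (A.1), (A.4), and Jensen's inequality,

$$-\mathcal D\le\mu\le-\mathcal D+\sum_k\kappa\|p^k\|(2\|F_k\|+3G)\le-\mathcal D+\frac\alpha{16}\sum_k\|F_k\|^2+70\tau. \tag{2.2}$$

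The last step uses $\kappa\|p^k\|\le2\alpha G$ and $4G\|F_k\|\le\frac1{16}\|F_k\|^2+64G^2$.

Each summand of $Y$ is a $2(1+\kappa)D$-Lipschitz function of $\hat h^k$, and $\mathbb E\|\hat h^k-F_k\|^2\le\frac{33}{32}G^2$. Hence $\mathrm{Var}\,Y\le4.5\tau^2$ and $\mathbb P(|Y-\mu|>6\tau)\le1/8$. By Hoeffding's inequality, the median is within $6\tau$ of $\mu$ with probability at least $1-e^{-\ell}$. In that case acceptance implies $\mathcal D\ge sr-6\tau\ge sr/2$. Since $\|z^m-z^0\|\le r$, this proves (a).

**Step 2:** *One inertial step.* For (b), define the recursion for all $k<m$, ignoring aborts. Let $K$ be the first index with $w^K\notin\Omega(z^0,r,E)$, and set $K=m$ if there is none. Define the comparators $c^k:=-Dv(w^k)$ for $k<K$ and $c^k:=0$ for $k\ge K$. Set

$$\eta_k:=\int_0^1\langle F(z^k+\theta u^k)-F_k,u^k\rangle\,d\theta,\qquad T_k:=\frac{\|u^k-c^k\|^2-\|u^{k+1}-c^k\|^2}{2\alpha}.$$

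Suppose step $k$ does not abort. From (A.1), the nonexpansiveness of $\Pi_D$, and (2.1), we obtain

$$\begin{aligned}
H(z^k+u^k)-H(z^k)&\le\langle F_k,u^k\rangle+\eta_k+\alpha G(\|F_k\|+G),\\
H(z^{k+1})-H(z^k+u^k)&\le-\alpha\langle F_k,\hat F_k\rangle+\alpha\|\hat F_k\|(2G+\kappa\|F_k\|),\\
\langle\hat F_k,u^k-c^k\rangle&\le T_k+\tfrac\alpha2\|\hat F_k\|^2,\\
\langle F_k,c^k\rangle&\le-\tfrac{E}{2m}\mathbb 1_{k<K}+\alpha G\|F_k\|.
\end{aligned}$$

Let $a=\|F_k\|$ and $b=\|e^k\|$. Then $\frac12\|\hat F_k\|^2-\langle F_k,\hat F_k\rangle=\frac12(b^2-a^2)$, and Young's inequality gives

$$\tfrac12(b^2-a^2)+2Ga+G^2+(a+b)(2G+\kappa a)\le-\tfrac18a^2+2b^2+18G^2 .$$

Adding the four estimates, with $M_k:=\eta_k-\langle e^k,u^k-c^k\rangle$, yields

$$H(z^{k+1})-H(z^k)+\tfrac\alpha8\|F_k\|^2\le-\tfrac E{2m}\mathbb 1_{k<K}+T_k+M_k+\alpha(18G^2+2\|e^k\|^2). \tag{2.3}$$

**Step 3:** *Summation.* The variable $\eta_k$ has conditional mean zero with respect to $\theta_k$, and $c^k$ is determined before $e^k$ is drawn. Thus the $M_k$ are martingale differences with $\mathbb EM_k^2\le2G^2D^2$. By the inequalities of Kolmogorov and Markov, the event

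$$\max_{n\le m}\Big|\sum_{k<n}M_k\Big|\le4\tau\quad\text{and}\quad\sum_{k<m}\|e^k\|^2\le\frac{mG^2}4$$

has probability at least $3/4$. We work on this event.

As long as no abort occurs, $\|w^{k+1}-w^k\|\le3D$. The comparators therefore have total variation at most $3mD^2/r+D=5D/2$. Since

$$\|u^k-c^k\|^2-\|u^k-c^{k-1}\|^2\le4D\|c^k-c^{k-1}\|,$$

any sum of consecutive $T_k$ is at most $(4D^2+10D^2)/(2\alpha)=7\tau$. If no step before $n$ aborts, (2.3) gives, for all $i\le n$,

$$H(z^n)-H(z^i)+\frac\alpha8\sum_{k=i}^{n-1}\|F_k\|^2\le-\frac E{2m}\,\#\{k:i\le k<\min\{n,K\}\}+34\tau. \tag{2.4}$$

In particular, $H(z^n)\le\bar H+2\Delta$. For $n<m$, conditions (A.2) and (A.3) then bound $\|F\|$ by $G/(2\kappa)$ on the segment from $z^n$ to $w^n$. Also $\|e^n\|\le G/(2\kappa)$. Hence step $n$ does not abort, and $|H(w^n)-H(z^n)|\le\tau$. By induction, no step aborts.

**Step 4:** *Decrease and acceptance.* Note that $E\ge1600\tau$. If $K=m$, then (2.4) gives $\mathcal D\ge E/2-34\tau$.

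Suppose $K<m$. We have $\|w^K-z^0\|<r$ and $H(w^K)\le H(z^0)+35\tau$. The definition of $K$ then forces $H(w^K)\le H(z^0)-E$. Applying (2.4) with $i=K$ gives $\mathcal D\ge E-35\tau$.

In both cases $\mathcal D\ge E/4$. By (2.4), $\frac\alpha8\sum_k\|F_k\|^2\le\mathcal D+34\tau$. Therefore (2.2) gives

$$\mu+6\tau\le-\mathcal D/2+93\tau\le-2sr+93\tau\le-sr .$$

The decrease thus occurs and is accepted with probability at least $3/4-e^{-\ell}\ge1/2$. ∎

## 3. Complexity bound

Let $\mathcal H$ be a definable family of locally Lipschitz functions on $\mathbb R^d$, each bounded below. In Sections 3.1 and 3.2, the letters $c$ and $C$ denote positive constants that depend only on $\mathcal H$. The external tools are stated in Appendix A.

### 3.1. A Sard-type theorem for descent fields

The existence of a descent field is not evidently a first-order condition, so we use a finite version. Let $c_d\ge1$ be the constant of Lemma A.1.

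**Definition 3.1.** A triple $(z,r,E)$ is *admissible* if every subset of $\Omega(z,r,E)$ with at most $2^d$ points carries a $1/(c_dr)$-Lipschitz map satisfying (2.1). The *available decrease at slope $s>0$* is

$$\gamma_s(z):=\sup\big(\{0\}\cup\{E:\ (z,r,E)\text{ is admissible for some }r\le E/s\}\big).$$

The Clarke subdifferential is definable uniformly in $H\in\mathcal H$. Hence so is the function $(s,z)\mapsto\gamma_s(z)$.

**Lemma 3.2.** *Let $H$ be locally Lipschitz and bounded below.*

*(a) If $(z,r,E)$ is admissible, then there is an $(r,E)$-descent field at $z$, and $E\le H(z)-\inf H$. Moreover, $(z,ar,aE)$ is admissible for all $a\in(0,1]$.*

*(b) If $z$ is not $(\delta,\varepsilon)$-stationary, then $\gamma_s(z)\ge\varepsilon\delta$ for all $s\le\varepsilon$.*

*Proof.* The vectors satisfying (2.1) at a given point form a compact convex set, so Lemma A.1 provides the field. The scaling property follows from the definition.

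Suppose $E>H(z)-\inf H$. Choose $b$ with $(H(z)-\inf H)/r<b<E/r$. A minimizer of $H+b\|\cdot-z\|$ lies in $\Omega(z,r,E)$ and has a subgradient of $H$ of norm at most $b$. This contradicts (2.1).

For (b), separation gives a constant unit field showing that $(z,\delta,\varepsilon\delta)$ is admissible. ∎

The next theorem is the geometric core of the paper. It resembles Yomdin's bounds on near-critical values [24], but it concerns points where the gradient may be large.

**Theorem 3.3 (Sard-type bound).** *For all $H\in\mathcal H$, all $s,E>0$, and every ball $B$ of radius $\varrho$, the set $H(\{\gamma_s\le E\}\cap B)$ has Lebesgue measure at most $C(E+s\varrho)$.*

*Proof.* Let $A:=\{\gamma_s\le E\}\cap B$, and assume $|H(A)|>0$. We select a curve in $A$ and construct a descent field around one of its points.

**Step 1:** *A curve in $A$.* Definable choice gives a map $\pi:H(A)\to A$ with $H(\pi(t))=t$, uniformly in all parameters. After removing boundedly many points, its domain consists of boundedly many open intervals with two properties: $\pi$ is $C^1$, and one fixed coordinate of $\pi'$ has the largest absolute value. This coordinate does not vanish, because $H$ is locally Lipschitz and $H(\pi(t))=t$.

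Subdivide further by applying Lemma A.2 to $\max_i|\pi_i'|$. Let $I$ be the closed middle third of a longest resulting interval. Then $|I|\ge c|H(A)|$, and $\max_i|\pi'_i|$ varies on $I$ by at most a factor $C$.

After permuting and reflecting coordinates, we have $\pi_1'\ge|\pi_i'|$ on $I$ for all $i$. Let $\rho:=|\pi_1(I)|\le2\varrho$, and let $h$ be the inverse of $\pi_1|_I$. For some $S>0$,

$$S\le h'\le CS,\qquad\text{and hence}\qquad|H(A)|\le CS\rho. \tag{3.1}$$

Put $o:=\pi(\min I)$ and $\Gamma:=\rho^{-1}(\pi(I)-o)$. This arc is a $C^1$ graph over $[0,1]$ whose coordinate slopes have absolute value at most one. On $Q:=[0,1]\times[-2,2]^{d-1}$, define

$$\Xi(y):=M^{-1}\big[H(o+\rho y)-h(o_1+\rho y_1)\big],$$

where $M>0$ is large enough that $\Xi$ is $1$-Lipschitz. The function $\Xi$ vanishes on $\Gamma$.

We claim that there are a point $y^\circ\in\Gamma$ with $y_1^\circ\in[\frac14,\frac34]$ and a $C$-Lipschitz map $\tilde v:Q\to\mathbb R^d$ such that

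$$\|\tilde v\|\le C,\qquad\tilde v_1(y^\circ)\ge c,\qquad|\langle\nabla\Xi,\tilde v\rangle|\le C|\Xi|\quad\text{a.e. on }Q. \tag{3.2}$$

Estimates of this kind go back to Mostowski and Parusiński [19, 21]. The last one is homogeneous in $\Xi$, so the size of $M$ will not matter. If $d=1$, then $\Xi=0$ and $\tilde v=1$ works. Let $d\ge2$.

**Step 2:** *A stratified set.* In $\mathbb R^{d+2}$, consider $\mathcal W:=\Gamma\times\{0\}\times[0,1]$ and

$$X:=\{(y,\Xi(y),0):y\in Q\}\ \cup\ \{(y,0,0):y\in Q\}\ \cup\ \mathcal W\ \cup\ \{2e_{d+2}\}.$$

This compact set has dimension $d$ and diameter at most $C$. It depends definably on $H,s,E,B,I,M$ and on a finite choice of coordinates. All such sets therefore lie in one definable family. Lemma A.4 provides stratifications $X^0\subset\dots\subset X^d$ with a common constant. The set $X^0$ has at most $C$ points and contains the isolated point $2e_{d+2}$.

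We show that $\Gamma_0:=\Gamma\times\{(0,0)\}$ lies in $X^1$. Near a point of $\mathcal W$ with positive last coordinate, $X$ has dimension two. Such points lie in $X^2$, and so $\mathcal W\subset X^2$ by closedness.

Suppose $q\in\Gamma_0\setminus X^1$. Then $q+te_{d+2}$ lies in the $C^1$ manifold $X^2\setminus X^1$ for small $t\ge0$. Thus $e_{d+2}$ is tangent to that manifold at $q$. This is impossible, because the last coordinate attains its minimum over $X$ at $q$.

**Step 3:** *Proof of (3.2).* Apply Lemma A.5 to the map $q\mapsto\mathrm{dist}(q,X^0)e_1$. It shows that

$$V(q):=\mathrm{dist}(q,X^0)P_qe_1$$

is $C$-Lipschitz on $X^1$, where $P_q$ projects onto the tangent space of the stratum at $q$. Alternating Lipschitz extension with Lemma A.5 extends $V$ to $X^2,\dots,X^d$. The result is $C$-Lipschitz and tangent to every stratum. It vanishes on $X^0$, so $\|V\|\le C$.

Since $X^0$ has at most $C$ points, we can choose $y^\circ\in\Gamma$ with $y^\circ_1\in[\frac14,\frac34]$ such that $q^\circ=(y^\circ,0,0)$ has distance at least $c$ from $X^0$. The stratum at $q^\circ$ is one-dimensional and tangent to $\Gamma_0$. Hence $\|P_{q^\circ}e_1\|^2\ge1/d$ and $V_1(q^\circ)\ge c$.

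Let $\tilde v(y)$ consist of the first $d$ coordinates of $V(y,\Xi(y),0)$. This map is $C$-Lipschitz because $\Xi$ is $1$-Lipschitz.

For almost every $y$, the function $\Xi$ is differentiable at $y$, and both $(y,\Xi(y),0)$ and $(y,0,0)$ lie in $X\setminus X^{d-1}$. This set is a $d$-manifold that is open in $X$. Its tangent spaces at the two points are therefore those of the two graphs. It follows that

$$|\langle\nabla\Xi(y),\tilde v(y)\rangle|=|V_{d+1}(y,\Xi(y),0)-V_{d+1}(y,0,0)|\le C|\Xi(y)|.$$

**Step 4:** *A descent field at a point of $A$.* Let $z:=o+\rho y^\circ\in A$, so that $H(z)=h(z_1)$. For almost every $x=o+\rho y$ with $y\in Q$, (3.2) gives

$$\langle\nabla H(x),\tilde v(y)\rangle\ge h'(x_1)\tilde v_1(y)-C\rho^{-1}|H(x)-h(x_1)|.$$

Let $r:=a\rho$ with $0<a\le\min\{\frac14,\frac1{c_d}\}$. On the open set $\Omega(z,r,Sr)$, we have $\tilde v_1(y)\ge c-Ca$ and $|H(x)-h(x_1)|\le CaS\rho$. Fix $a$ small enough, depending only on $\mathcal H$, that $\langle\nabla H(x),\tilde v(y)\rangle\ge cS$ almost everywhere on this set.

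The field is continuous, and Clarke subgradients can be computed from gradients outside any null set. The inequality therefore holds for all Clarke subgradients on this set.

Divide $\tilde v$ by a constant so that it has norm at most one and is $(1/\rho)$-Lipschitz in $x$. This shows that $(z,r,c'Sr)$ is admissible for a constant $c'\in(0,1]$. Since $\gamma_s(z)\le E$, either $c'S<s$ or $c'Sr\le E$. In both cases $S\rho\le C(E+s\varrho)$, and (3.1) completes the proof. ∎

**Corollary 3.4.** *There are constants $C_1,C_2\ge1$ and $J\in\mathbb N$ such that the following hold for all $H\in\mathcal H$.*

*(a) For $s,E>0$, the set $\{\gamma_s\le E\}$ is a union of at most $C_1$ pieces, on each of which*

$$|H(z)-H(z')|\le C_1(E+s\|z-z'\|).$$

*(b) For every $z$ and every $\varepsilon>0$, there is $j\in\{0,\dots,J\}$ with*

$$\gamma_{s_j/(4C_1)}(z)\le C_2\,\gamma_{16s_j}(z). \tag{3.3}$$

*Proof.* For (a), take the pieces from Lemma A.3. Two points $z,z'$ of one piece are joined by a path in $\{\gamma_s\le E\}$ that stays within distance $C\|z-z'\|$ of $z$. Along this path, $H$ takes all values between $H(z)$ and $H(z')$. Now apply Theorem 3.3.

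For (b), apply Lemma A.2 to $s\mapsto\gamma_s(z)$. Its exceptional set $\Theta$ has bounded size. The intervals $[s_j/(8C_1),32s_j]$ are disjoint when $j$ runs through the multiples of a large constant. One of them, with $j\le J$, therefore misses $\Theta$. For each $\vartheta\in\Theta$, the quantity $|s-\vartheta|$ varies on $[s_j/(4C_1),16s_j]$ by at most a factor $1+128C_1$. This gives (3.3). ∎

We call $z$ *$j$-stable* if (3.3) holds. The method cannot detect stability, which is why it draws the threshold at random.

### 3.2. Counting rounds

**Theorem 3.5.** *There are $N$ and $\ell_0$, depending only on $\mathcal H$, with the following property. Let (A.1)–(A.4) hold with $H\ge\bar H$ and $H(z_0)\le\bar H+\Delta$. Suppose that $\min\{H,\bar H+2\Delta\}\in\mathcal H$, that $\ell\ge\ell_0$, and that*

$$\delta\ge2^{-\ell}\Delta G^2\varepsilon^{-3}. \tag{3.4}$$

*Run Steps 2–4 for $\ell^N$ rounds. With probability at least $1-\frac32\,2^{-\ell}$, all rounds are sound and some $z_t$ with $t<\ell^N$ is $(\delta,\varepsilon)$-stationary for $H$.*

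*Proof.* Suppose $H(z)\le\bar H+\Delta$. By Lemma 3.2(a), an admissible triple at $z$ has $E\le\Delta$, both for $H$ and for its truncation. The two functions therefore have the same $\gamma_s(z)$, and Corollary 3.4 applies to $H$ on this sublevel set. Take $\ell_0\ge2^{J+1}$.

Let $\mathcal B_t$ be the event that all rounds before $t$ are sound and $z_t$ is not $(\delta,\varepsilon)$-stationary. Let $\mathcal B_{t,j}$ be the event that, in addition, $z_t$ is $j$-stable. Fix $j\le J$ and write $\gamma^t:=\gamma_{16s_j}(z_t)$. On $\mathcal B_t$, Lemma 3.2 gives $\varepsilon\delta\le\gamma^t\le\Delta$.

Call round $t$ *productive* if $\mathcal B_{t,j}$ occurs, $j_t=j$, and $H(z_t)-H(z_{t+1})\ge\gamma^t/16$.

**Step 1:** *Probability of a productive round.* On $\mathcal B_{t,j}$, choose an admissible triple $(z_t,r',E')$ with $E'\ge\gamma^t/2$ and $E'\ge16s_jr'$. Then $r'\le R$. By (2.1), (A.1), and (A.3), we also have $E'/r'\le G/(2\kappa)$. Using $\kappa\ge\varepsilon/(801\ell G)$ and (3.4), we obtain for large $\ell$

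$$r'\ge\frac{\kappa\varepsilon\delta}G\ge\frac{2^{-\ell}R}{801\ell^2}\ge2^{1-2\ell}R .$$

Hence one of the $2\ell$ possible radii $r$ lies in $[r'/2,r']$. By Lemma 3.2(a), Proposition 2.3(b) applies to this radius with $E=E'r/r'\ge\gamma^t/4$. Since $\mathbb P(j_t=j)\ge\ell^{-3j}/2$,

$$\mathbb P(\text{round }t\text{ is productive})\ge\tfrac18\,\ell^{-3j-1}\,\mathbb P(\mathcal B_{t,j}). \tag{3.5}$$

**Step 2:** *Productive rounds in a stretch.* A *stretch* is a maximal block of consecutive rounds with $j_t\le j$. Fix a stretch and a number $E>0$. Consider its productive rounds with $\gamma^t\in(E,2E]$. By stability, their starting points lie in $\{\gamma_{s_j/(4C_1)}\le2C_2E\}$.

Let $t<t'$ be two such rounds whose starting points lie in the same piece of this set. The rounds $t,\dots,t'-1$ are sound and have thresholds at least $s_j$. Corollary 3.4(a) therefore gives

$$H(z_t)-H(z_{t'})\le2C_1C_2E+\tfrac{s_j}4\|z_t-z_{t'}\|\le2C_1C_2E+\tfrac12\big(H(z_t)-H(z_{t'})\big).$$

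Thus $H(z_t)-H(z_{t'})\le4C_1C_2E$. Each round under consideration decreases $H$ by at least $E/16$, and sound rounds do not increase it. Each piece thus accounts for at most $1+64C_1C_2$ of these rounds.

By (3.4), $\Delta/(\varepsilon\delta)\le2^\ell$. So $\ell+2$ dyadic values of $E$ cover all cases, and every stretch contains at most $C\ell$ productive rounds.

**Step 3:** *Conclusion.* Let $T:=\ell^{3J+3}$. The expected number of stretches among the first $T$ rounds is at most $1+T\ell^{-3j-3}$. Combine this with (3.5) and sum over $j\le J$. By Corollary 3.4(b),

$$\sum_{t<T}\mathbb P(\mathcal B_t)\le\sum_{j\le J}C\ell^{3j+2}(1+T\ell^{-3j-3})\le\frac{CT}\ell .$$

Consider the event that the first $T$ rounds are sound and none starts at a $(\delta,\varepsilon)$-stationary point. It is contained in every $\mathcal B_t$ with $t<T$. Its probability is therefore at most $C/\ell\le1/2$.

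After $T$ sound rounds, the hypothesis on the starting point holds again. Repeating the argument for $\ell$ blocks reduces this probability to $2^{-\ell}$. By Proposition 2.3(a), an unsound round occurs in these blocks with probability at most $\ell Te^{-\ell}\le2^{-\ell-1}$ for large $\ell$. The claim follows with $N=3J+4$. ∎

### 3.3. Complexity of iNorm-SGD

**Theorem 3.6 (Complexity bound).** *For every definable family $\mathfrak F$, there are $N$ and $\ell_0$ such that the following holds. Assume (H.1)–(H.3) and (S.1). Let $G^2\ge32\sigma^2+L\Delta$, $0<\varepsilon\le G$, and $\ell\ge\max\{\ell_0,6\log_2(G/\varepsilon)\}$. Then, with probability at least $1-2^{1-\ell}$, iNorm-SGD stops after at most*

$$\ell^N\,G^2/\varepsilon^2$$

*oracle calls, and its output $x=\mathrm{prox}_{\lambda\varphi}(z_t)$ satisfies $\mathrm{dist}(0,\partial\psi(x))\le\|F(z_t)\|\le4\varepsilon$.*

*Proof.* The function $\min\{H,\bar\psi+2\Delta\}$ equals $\bar\psi+2\Delta$ wherever $\mathrm{prox}_{\lambda\varphi}(z)\notin U$. It is therefore definable from $(f|_U,\varphi)$, $\lambda$, and the truncation level. Local Lipschitz continuity and boundedness from below are first-order conditions. These truncations thus lie in one family $\mathcal H$ determined by $\mathfrak F$.

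Set $\delta:=\lambda\varepsilon/8$. For large $\ell_0$,

$$\frac{\Delta G^2}{\varepsilon^3\delta}\le6408\,\ell\,\frac{L\Delta G^3}{\varepsilon^5}\le6408\,\ell\,2^{5\ell/6}\le2^\ell ,$$

so Theorem 3.5 applies.

If $\|y-z\|\le\delta$ and $\zeta\in\partial H(y)$, Lemma 2.1 gives $\|\zeta-F(z)\|\le\kappa\|F(z)\|+\varepsilon/2$. Hence every $(\delta,\varepsilon)$-stationary point of $H$ satisfies $\|F(z)\|\le2\varepsilon$.

By the inequalities of Chebyshev and Hoeffding, a stopping test estimates $\|F(z_t)\|$ to within $\varepsilon$, except with probability $e^{-\ell}$. For large $\ell$, all tests within the horizon of Theorem 3.5 are accurate, except with probability $2^{-\ell-1}$. Outside the exceptional events, the method stops within that horizon at a point with $\|F(z_t)\|\le4\varepsilon$. A round uses at most $9\ell m$ calls, so enlarging $N$ gives the stated bound. ∎

**Remark 3.7.**

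- *(Choice of $\ell$).* The choice $\ell=\lceil6\log_2(G/\varepsilon)\rceil$ is valid once $\varepsilon/G$ is small. It requires no knowledge of $\mathfrak F$. With $G^2=32\sigma^2+L\Delta$, it gives the bound in the abstract.
- *(Nonsmooth losses).* Let $f$ be Lipschitz and definable on $\mathbb R^d$, with $f(z_0)-\inf f\le\Delta$. Suppose $F(z):=\mathbb Eg(z,\xi)$ is a Clarke subgradient and $\mathbb E\|g(z,\xi)\|^2\le G^2/32$. Then (A.1)–(A.4) hold for $H=f$ and $\hat F=g$, by the chain rule for definable functions [7, Theorem 5.8]. By Theorem 3.5, Steps 2–4 with large enough $\ell$ visit a $(\delta,\varepsilon)$-stationary point within $\tilde O(G^2\varepsilon^{-2})$ calls, with high probability. The dependence on $1/\delta$ is polylogarithmic.

### 3.4. Lower bounds

The term $\sigma^2\varepsilon^{-2}$ is necessary by the usual two-point argument. Take $\varphi=0$, $f_\pm(x)=\frac L2x^2\pm2\varepsilon x$, and Gaussian noise of variance $\sigma^2$. The two problems have no common $\varepsilon$-stationary point. After $n$ calls, the laws of the observations have Kullback–Leibler divergence $8n\varepsilon^2/\sigma^2$. By Pinsker's inequality, success with probability $3/4$ on both problems requires $n\ge\sigma^2/(16\varepsilon^2)$.

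A definable family has a fixed dimension. The next result shows that this alone does not explain Theorem 3.6, since its exponent exceeds $2$ for $k\ge7$. The proof is in Appendix B.2.

**Proposition 3.8.** *For each $k\ge1$, there are $c,C>0$ such that the following holds for all small $\varepsilon$. For every randomized method making at most $c\,\varepsilon^{-3k/(k+3)}$ oracle calls, there is a problem on $\mathbb R^{2k+1}$ on which its output satisfies $\mathrm{dist}(0,\partial\psi(x))\ge\varepsilon/4$ with probability at least $1/2$. This problem satisfies (H.1), (H.2), and (S.1) with $L,\Delta,\sigma\le C$.*

## 4. Iterate convergence and manifold identification

The anytime method runs in phases $i=1,2,\dots$ with

$$\varepsilon_i=2^{-i},\qquad\ell_i=7i,\qquad\Delta_i=i,\qquad G_i^2=1+32\sigma^2+Li .$$

The resulting parameters $\lambda_i$ decrease. Phase $i$ starts iNorm-SGD at $x_{i-1}+\lambda_iv_{i-1}$. It ends when the stopping test succeeds or after $2^i$ rounds. With $z$ the final point, it outputs $x_i:=\mathrm{prox}_{\lambda_i\varphi}(z)$ and $v_i:=(z-x_i)/\lambda_i\in\partial\varphi(x_i)$. Let $n_i$ be the total number of oracle calls up to the end of phase $i$.

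**Theorem 4.1.** *Let (H.1) and (S.1) hold, let $\bar\psi>-\infty$ and $v_0\in\partial\varphi(x_0)$, and let $f$ and $\varphi$ be definable. There is $N$ such that the following statements hold almost surely.*

*(a) $\mathrm{dist}(0,\partial\psi(x_i))\le n_i^{-1/2}\log^Nn_i$ for all large $i$.*

*(b) If $\liminf_i\|x_i\|<\infty$, then $x_i$ converges to a stationary point $x^*$. If $\theta\in[\frac12,1)$ is a KL exponent of $\psi$ at $x^*$, then $|\psi(x_i)-\psi(x^*)|=\tilde O(n_i^{-1/(2\theta)})$.*

*(c) If, in addition, $\varphi$ is partly smooth at $x^*$ relative to $\mathcal M$ and $0\in\mathrm{ri}\,\partial\psi(x^*)$, then $x_i\in\mathcal M$ for all large $i$.*

*Proof.* **Step 1:** *The rate.* Put $h_i:=\psi(x_i)+\frac{\lambda_i}2\|\nabla f(x_i)+v_i\|^2$. The starting point of phase $i+1$ has proximal point $x_i$ and merit value at most $h_i$.

Proposition 2.3(a) holds from any starting point, and $\sum_i2^ie^{-7i}<\infty$. By the Borel–Cantelli lemma, all rounds in late phases are sound. The proximal map is nonexpansive, so for large $i$,

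$$\frac{\varepsilon_{i+1}}{32\,\ell_{i+1}}\|x_{i+1}-x_i\|\le h_i-h_{i+1}. \tag{4.1}$$

In particular, $h_i\le\bar\psi+\Delta_{i+1}$ eventually.

Apply Theorem 3.6, conditionally on the past, to each late phase whose initial merit value obeys this bound. The cap of $2^i$ rounds eventually exceeds the required horizon, and the failure probabilities are summable. Hence, for large $i$ and a constant $N'$,

$$\|\nabla f(x_i)+v_i\|\le4\varepsilon_i\qquad\text{and}\qquad4^i\le n_i\le i^{N'}4^i .$$

This proves (a).

**Step 2:** *Convergence.* Let a subsequence of $(x_i)$ converge to $x^*$. Along it, $\nabla f(x_i)$ and $v_i$ are bounded. Since $\partial\varphi$ has a closed graph, $x^*$ is stationary. The subgradient inequality and lower semicontinuity give $\varphi(x_i)\to\varphi(x^*)$ along the subsequence. By (4.1), $h_i$ eventually decreases to $\psi(x^*)$. Therefore $\psi(x_i)\to\psi(x^*)$ along the full sequence.

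The KL inequality holds at $x^*$ with a definable desingularizing function [2]. By polynomial boundedness, it holds with some exponent $\theta\in[\frac12,1)$. For large $i$ with $x_i$ in a fixed ball around $x^*$, it gives

$$0\le h_i-\psi(x^*)\le C(4\varepsilon_i)^{1/\theta}+8\lambda_i\varepsilon_i^2\le C'\varepsilon_i^{1/\theta}.$$

For these $i$, (4.1) yields $\|x_{i+1}-x_i\|\le C''i\,2^{-i(1/\theta-1)}$. This bound is summable. Starting from a late index with $x_i$ close to $x^*$, induction shows that the sequence stays in the ball and converges. Since $0\le h_i-\psi(x_i)\le8\lambda_i\varepsilon_i^2$, the last display also gives the rate in (b).

**Step 3:** *Identification.* Under the hypotheses of (c), any sequence with $x_i\to x^*$ and $\mathrm{dist}(0,\partial\psi(x_i))\to0$ eventually lies in $\mathcal M$. This is [17, Lemma 2], as used in [22, Section 4.3]. ∎

## 5. Conclusion

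On each polynomially bounded definable family of composite problems, $\tilde O(\varepsilon^{-2})$ stochastic gradients suffice for $\varepsilon$-stationarity, as in the convex case. The normal map supplies an unbiased field that is nearly a gradient, momentum follows Lipschitz descent fields, and Theorem 3.3 limits how often large descent fields are missing.

The result has three limitations. The constants $N$ and $\ell_0$ are not explicit and may grow quickly with the dimension. The proof does not cover o-minimal structures that contain the unrestricted exponential function. Finally, it uses momentum and an acceptance test, and we do not know whether Norm-SGD attains the same exponent through its step sizes alone.

## Appendix A. Geometric tools

We use definable choice, cell decomposition, and uniform finiteness as in [8].

**Lemma A.1 (Finiteness principle [11, Theorem 1.1]).** *There is $c_d\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every subset of at most $2^d$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $c_d\Lambda$-Lipschitz selection.*

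**Lemma A.2 (Preparation [9]).** *For every definable family of nonnegative functions on subsets of $\mathbb R$, there is $N$ with the following property. Each member $\chi$ has a set $\Theta\subset\mathbb R$ of at most $N$ points such that, on each component of $\mathrm{dom}\,\chi\setminus\Theta$,*

$$\tfrac12a|t-\vartheta|^p\le\chi(t)\le2a|t-\vartheta|^p$$

*for some $a\ge0$, $\vartheta\in\Theta$, and $|p|\le N$.*

**Lemma A.3 (Quasi-convex decomposition [15]).** *For every definable family of subsets of $\mathbb R^d$, there is $C$ such that each member is a union of at most $C$ pieces with the following property. Any two points $z,z'$ of a piece are joined within it by a path of length at most $C\|z-z'\|$.*

A stratification of a closed $d$-dimensional set $X$ is a chain of closed sets $X^0\subset\dots\subset X^d=X$ with $\dim X^i\le i$, in which each $X^i\setminus X^{i-1}$ is empty or an $i$-dimensional $C^1$ manifold. For $q$ in this manifold, $P_q$ denotes the orthogonal projection onto its tangent space.

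Assume $X^0\ne\emptyset$, and let $q=q_0\in X^j\setminus X^{j-1}$ with $j=j_0\ge1$. Put $d_i:=\mathrm{dist}(q,X^i)$ and $d_{-1}:=\infty$. Let $j_1>\dots>j_n=0$ be the indices $i<j$ with $d_{i-1}\ge8d_i$. Let $q_l$ be a point of $X^{j_l}$ nearest to $q$.

**Lemma A.4 (Uniform Lipschitz stratifications [13, Theorem 1.3.5]).** *Every definable family of closed $d$-dimensional sets has a definable family of stratifications and a single constant $C$ such that, in the notation above,*

$$\|(I-P_q)P_{q_1}\cdots P_{q_l}\|\le\frac{C\|q-q_1\|}{d_{j_l-1}}\quad(1\le l<n),$$

$$\|(P_q-P_{q'})P_{q_1}\cdots P_{q_l}\|\le\frac{C\|q-q'\|}{d_{j_l-1}}\quad(0\le l<n),$$

*for all $q'\in X^j$ with $\|q-q'\|\le d_{j-1}/4$.*

The following consequence is due to Mostowski [19]. We prove it in Appendix B.1 to show that its constant is uniform.

**Lemma A.5.** *Take a stratification from Lemma A.4 with $X^0\ne\emptyset$, and let $j\ge1$. Let $W$ be a $\Lambda$-Lipschitz field on the ambient space with $P_qW(q)=W(q)$ on $X^{j-1}$. Then $q\mapsto P_qW(q)$ is $C'\Lambda$-Lipschitz on $X^j$, where $C'$ depends only on $C$ and $d$.*

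## Appendix B. Deferred proofs

### B.1. Proof of Lemma A.5

Let $q\in X^j\setminus X^{j-1}$. We have $W(q_l)=P_{q_l}W(q_l)$ for $l\ge1$, and $W(q_n)=0$. Telescoping gives

$$W(q)=\sum_{l=0}^{n-1}P_{q_1}\cdots P_{q_l}\big(W(q_l)-W(q_{l+1})\big).$$

By the choice of the indices, $\|q_l-q_{l+1}\|\le2d_{j_{l+1}}\le2\cdot8^dd_{j_l-1}$. Lemma A.4 therefore yields

$$\|(I-P_q)W(q)\|\le C'\Lambda\,\mathrm{dist}(q,X^{j-1}),\qquad\|(P_q-P_{q'})W(q)\|\le C'\Lambda\|q-q'\|,$$

where the second bound holds for $q'\in X^j$ with $\|q-q'\|\le d_{j-1}/4$. For such $q'$, the second bound proves the claim.

For any other $q'\in X^j$, both points lie within $5\|q-q'\|$ of $X^{j-1}$. The claim then follows by applying the first bound at both points. On $X^{j-1}$, the field equals $W$. ∎

### B.2. Proof of Proposition 3.8

**Step 1:** *Construction.* Put $\rho:=\varepsilon^{-3/(k+3)}$, $T:=208\rho$, and $n:=\lfloor1/(\varepsilon T)\rfloor$. Let $B\subset\mathbb R^k$ be the closed centered ball of radius $\rho$. Let $\varphi$ be the indicator function of $[0,nT]\times B\times B$, with coordinates $(t,y_0,y_1)$.

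Draw *keys* $a_1,\dots,a_n$ independently and uniformly from $B$. Set $\varrho_0:=0$ and $\varrho_i:=\|y_{i\bmod2}-a_i\|$ for $i\ge1$.

Let $\chi$ equal $1$ on $(-\infty,1]$, $\cos^2(\pi(u-1)/2)$ for $u\in[1,2]$, and $0$ on $[2,\infty)$. Then $|\chi'|\le\pi/2$, and $|\chi'|\ge1$ wherever $\chi\in[\frac14,\frac34]$. Let $\beta(u):=2\rho-\int_0^u\min\{1,w\}\,dw$, which is nonnegative on $[0,2\rho]$.

Block $i$ is the region $t\in[(i-1)T,iT]$. On it, put $t_i:=(i-\frac12)T$, $\omega:=\chi(t-t_i)$, and $\nu:=\chi(8|t-t_i|/T)$. Define $f:=f_0+f_1$ by

$$\begin{aligned}
f_0&:=\varepsilon t-(1+2\varepsilon t)\big[\omega\chi(\varrho_{i-1})+(1-\omega)\chi(\varrho_i)\big],\\
f_1&:=-\varepsilon\nu\big[\chi(\varrho_{i-1}/2)\beta(\varrho_i)+\chi(\varrho_i/2)\beta(\varrho_{i-1})\big].
\end{aligned}$$

The formulas agree near common ends of blocks and extend to a neighborhood of $\mathrm{dom}\,\varphi$. Since $\varepsilon t\le1$ and $\varepsilon\rho\le1$, conditions (H.1) and (H.2) hold with $x_0=v_0=0$ and $L,\Delta\le C$. Moreover, $\|\nabla f_1\|\le C\varepsilon\rho$.

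Following the Bernoulli oracle idea of [1], let $g:=\nabla f_0+(\xi/p)\nabla f_1$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p:=(\varepsilon\rho)^2$. Its variance is at most $C$.

**Step 2:** *Stationary points.* Suppose $\mathrm{dist}(0,\partial\psi)<\varepsilon/4$ at a point of block $i$. Every term of $f$ is nondecreasing in $\varrho_{i-1}$ and $\varrho_i$, and these two distances depend on different variables. Normal vectors to $B$ at $y$ have nonnegative inner product with $y-a_l$. Hence $\partial f/\partial\varrho_l<\varepsilon/4$ for each $l\in\{i-1,i\}$ with $\varrho_l>0$.

First let $|t-t_i|\le T/8$, so that $\nu=1$ and $\nu'=0$. If one of the two distances is at most $2$, the term $f_1$ forces the other to be less than $1$. Thus both are below $1$ or both are above $2$. In either case $|\partial_tf|=\varepsilon$, which is a contradiction.

Therefore $|t-t_i|>T/8$, and locally $f_0=\varepsilon t-(1+2\varepsilon t)\chi(\varrho_l)$ for one index $l$. The bound on $\partial f/\partial\varrho_l$ gives $\chi(\varrho_l)\notin[\frac14,\frac34]$. Also $|\partial_tf_1|\le\varepsilon/4$ by the choice of $T$. Hence $|\partial_tf|\ge\varepsilon/4$, with a negative sign exactly when $\chi(\varrho_l)>\frac34$.

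At $t=0$ the derivative is negative, and the normal cone cannot cancel it. The only remaining possibility is $t=nT$ and $\varrho_n<2$.

**Step 3:** *Information.* Fix the internal randomness of a method making $Q$ calls, and treat its output as query $Q+1$. Let $S_q$ count the Bernoulli successes before query $q$. Call that query *lucky* if it lies in a block $i$ and $\varrho_l<4$ for some $l\in\{i-1,i\}$ with $l>S_q$.

Consider a query in block $i$ that is not lucky.

- If $i\le S_q$, its answer involves only $a_1,\dots,a_{S_q}$.
- If $i=S_q+1$, its answer involves $a_i$ only when $\xi=1$.
- If $i>S_q+1$, its answer is $\varepsilon e_1$.

Now run the method with an oracle that always answers by these rules, setting the cutoffs of the keys $l>S_q$ to zero. The two runs have the same queries up to and including the first lucky one. In the modified run, conditionally on the Bernoulli variables, query $q$ is independent of the keys $a_l$ with $l>S_q$. It is therefore lucky with probability at most $2(4/\rho)^k$.

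By Step 2, success without a lucky query requires $S_{Q+1}\ge n$. The success probability is thus at most

$$2(Q+1)(4/\rho)^k+Qp/n .$$

Both $\rho^k$ and $n/p$ have order $\varepsilon^{-3k/(k+3)}$. The bound is at most $1/2$ when $c$ and $\varepsilon$ are small. It then holds for some fixed choice of the keys. ∎

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[2] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007).

[3] G. Buzaglo and G. Kornowski, *Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints*, arXiv:2610.13787.

[4] E. Chzhen and S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv:2604.17060.

[5] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, ICML, 2023.

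[6] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019).

[7] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math., 20 (2020).

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[9] L. van den Dries and P. Speissegger, *O-minimal preparation theorems*, in Model Theory and Applications, Quad. Mat. 11, 2002.

[10] I. Fatkhullin, J. Etesami, N. He, and N. Kiyavash, *Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality*, NeurIPS, 2022.

[11] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018); arXiv:1801.00325.

[12] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, *The complexity of making the gradient small in stochastic convex optimization*, COLT, 2019.

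[13] I. Halupczok and Y. Yin, *Lipschitz stratifications in power-bounded o-minimal fields*, J. Eur. Math. Soc., 20 (2018); arXiv:1509.02376.

[14] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program., 202 (2023).

[15] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43 (2006).

[16] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures*, preprint, 2025.

[17] C.-p. Lee, *Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification*, Math. Program., 201 (2023).

[18] M. Li, T. Tsuchiya, and K. Yamanishi, *Composite online-to-nonconvex conversion with optimal oracle complexity*, arXiv:2610.12328.

[19] T. Mostowski, *Lipschitz equisingularity*, Dissertationes Math., 243 (1985).

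[20] W. Ouyang and A. Milzarek, *A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization*, arXiv:2106.09340.

[21] A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup., 27 (1994).

[22] J. Qiu, L. Jiang, and A. Milzarek, *A normal map-based proximal stochastic gradient method: Convergence and identification properties*, arXiv:2305.05828.

[23] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992).

[24] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983).

[25] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, ICML, 2003.
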